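# Scalable Gaussian Process Regression via Compressed Trigonometric Features: Full-GP Uniform Bounds with Fewer Features than the Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe learning-based control with Gaussian processes (GPs) needs error bounds that hold at all times and inputs, for data collected in closed loop. Jagdt et al. proved such a bound for a GP with finitely many trigonometric features, at the price of two truncation terms. We remove both terms and determine, up to logarithmic factors, how many features are needed to match the full GP bound. Let $\tau_m^2$ be the spectral mass outside the $m$ largest frequencies. About $\min_m(m+\tau_m\sqrt N)$ features, fixed before any data are seen, give a bound within a factor $1+\varepsilon+o(1)$ of the closed-form full GP bound. This holds for every input sequence, even if the full GP is regularized optimally in hindsight. A matching lower bound covers every method that summarizes the outputs linearly, including inducing-point methods. For Matérn smoothness $\nu$ in dimension $d$, the number is $N^{d/(2\nu+2d)}$. It is polynomially smaller than both the $N^{d/(2\nu)}$ required by the earlier bound and the maximal information gain $N^{d/(2\nu+d)}$.

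*Keywords:* Gaussian processes; Uniform uncertainty bounds; Trigonometric features; Adaptive sampling; Safe learning-based control.

## 1 Introduction

A controller that learns its model online chooses the data from which it learns. Its safety guarantee must therefore rest on an error bound that is uniform in time and space and tolerates feedback. For exact GP regression, such bounds follow from self-normalized concentration [2,3]. The sharpest closed form of this type that we know is due to Flynn and Reeb [4]. Its log-determinant factor cannot be avoided in general [5,6]. Exact regression, however, takes $O(N^2)$ operations per sample.

Three groups of scalable methods are relevant here: (i) deterministic features, (ii) random features, and (iii) inducing points.

Deterministic features (i) approximate the kernel uniformly [7]. Our starting point is the deterministic trigonometric feature GP (DTF-GP) of Jagdt, Menn, Trimpe, Zeilinger and Scampicchio [1]. Their main theorem adds a projection error and a residual term to a bound of the full GP type.

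Random features (ii) attain the usual $L^2$ learning rate for independent inputs with about $\sqrt N$ features [8]. In several settings, modified sampling or sketching approximates the regularized kernel matrix of a given data set with a number of features near its effective dimension [9,10,11]. These guarantees do not cover inputs that depend on the features, as closed-loop inputs do.

Among inducing-point methods (iii), the budgeted kernel bandit algorithm [12] does handle feedback. It preserves posterior variances and confidence widths up to constants by resampling a dictionary from past inputs. The dictionary size is the effective dimension up to logarithms, which is also the order of the information gain. To our knowledge, this is the smallest model size previously shown to preserve the full GP bound for general kernels.

We show that fewer features suffice and that they can be fixed in advance. Our contributions are:

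1. a compression of the DTF-GP features that applies to every choice of spectral weights;
2. a uniform bound without truncation terms, under the assumptions of [1, Theorem 1], together with a comparison to the full GP bound on every input sequence;
3. a lower bound showing that the number of features is optimal up to logarithms.

Two mechanisms are combined. When the inputs are spread out, the noise term is large, and the regularization can be increased at almost no cost. Whitehouse, Wu and Ramdas [13] used increased regularization to improve worst-case regret. When the inputs are concentrated, the regularization must stay small, but the high frequencies can then be compressed. Approximation from random subspaces and random harmonics goes back to the theory of widths [14,15]. We construct one feature map that serves all these regimes, and a computable test that selects the regularization.

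## 2 Problem statement

We use the setting of [1], with all periods rescaled to one. Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, let $\mathcal Z\subseteq\mathbb T$ be compact, and write $e_q(z)=e^{2\pi\mathrm i q^\top z}$. The kernel is

$$k(z,z')=\sum_{q\in\mathbb Z^d}\lambda_qe_q(z-z'),\qquad \lambda_q=\lambda_{-q}>0,\qquad \kappa=\sum_q\lambda_q<\infty .$$

Its RKHS $\mathcal H$ has norm $\|f\|_{\mathcal H}^2=\sum_q|\hat f(q)|^2/\lambda_q$. We observe $y_i=g(z_i)+\xi_i$, where $\|g\|_{\mathcal H}\le B$. The inputs $z_i\in\mathcal Z$ are predictable for some filtration, and the noise $\xi_i$ is adapted and conditionally $R$-sub-Gaussian. Here $B,R>0$.

For a feature map $\phi:\mathbb T\to\mathbb R^M$, let $\Phi_N$ have rows $\phi(z_i)^\top$. For a regularization parameter $\eta>0$, called $\sigma_n^2$ in [1], put $V=\Phi_N^\top\Phi_N+\eta I$ and

$$\mu_{N,\eta}(z)=\phi(z)^\top V^{-1}\Phi_N^\top y_{1:N},\qquad \sigma^2_{N,\eta}(z)=\eta\,\phi(z)^\top V^{-1}\phi(z),\qquad \Gamma_{N,\eta}=\ln\det(V/\eta).$$

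Define

$$W_{N,\eta}(z;\delta)=\sigma_{N,\eta}(z)\sqrt{B^2+\frac{R^2}{\eta}\Big(\Gamma_{N,\eta}+2\ln\frac1\delta\Big)}. \tag{1}$$

The superscript "full" denotes the same quantities for the exact kernel $k$. Thus $\Gamma^{\rm full}_{N,\eta}=\ln\det(I+K_N/\eta)$ is twice the information gain, where $K_N$ is the Gram matrix. Our benchmark $W^{\rm full}_{N,\eta}$ is the closed-form bound of [4]. It is never larger than the full GP bound used for comparison in [1].

The DTF-GP retains a symmetric set of $M$ frequencies. Let $P$ be the corresponding projection. Theorem 1 of [1] states that, with probability at least $1-\delta$, for all $N$ and $z$,

$$|g(z)-\mu_{N,\eta}(z)|\le|g(z)-Pg(z)|+\sigma_{N,\eta}(z)\Big(B+\frac{R}{\sqrt\eta}\sqrt{\Gamma_{N,\eta}+2\ln\tfrac1\delta}+\frac{\|\Phi_N^\top(Pg-g)_{1:N}\|_{V^{-1}}}{\sqrt\eta}\Big). \tag{2}$$

Let $\tau_m^2$ be $\kappa$ minus the sum of the $m$ largest weights. At any given $z$, the first term of (2) is at least $B\tau_M$ for some $g$ in the RKHS ball. If $z_1=\dots=z_N=z$, then $W^{\rm full}_{N,\eta}(z;\delta)=O(\sqrt{\ln N/N})$. Hence (2) can match the full GP on all input sequences only if $\tau_M\sqrt N=O(\sqrt{\ln N})$.

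We will replace this requirement by $\tau_M\sqrt N\lesssim M$, up to logarithms. The relevant quantity is

$$\mathfrak m(D)=\min_{m\ge0}\big(m+1+\tau_m\sqrt D\big)\le1+\sqrt{\kappa D}. \tag{3}$$

The parameter $D$ will be proportional to $NB^2/R^2$.

## 3 Scalable Gaussian process regression via compressed trigonometric features

Section 3.1 states the property that we need from a feature map. Section 3.2 establishes it for arbitrary weights, with trigonometric polynomials as features. Section 3.3 shows that single sines and cosines suffice when the weights are regular. Throughout, $0<\varepsilon\le1/4$ and $D>0$.

### 3.1 Faithful feature maps

For a finitely supported signed measure $\alpha$ on $\mathbb T$, write $\alpha(f)=\int f\,d\alpha$, let $\|\alpha\|_1$ be its total variation, and set

$$Q(\alpha)=\sum_q\lambda_q|\alpha(e_q)|^2,\qquad \widetilde Q(\alpha)=\|\alpha(\phi)\|^2 .$$

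A linear estimate $w^\top y_{1:N}$ of $g(z)$ corresponds to the measure $\alpha_{z,w}=\delta_z-\sum_iw_i\delta_{z_i}$. Its mean squared error under the full GP model is

$$E_\eta(z,w)=Q(\alpha_{z,w})+\eta\|w\|^2.$$

**Definition 1.** The map $\phi$ is *$(\varepsilon,D)$-faithful* if there is a seminorm $p$ on these measures with the following properties.

(F1) $|\widetilde Q(\alpha)-Q(\alpha)|\le p(\alpha)^2$ for every $\alpha$.

(F2) $p(\alpha_{z,w})^2\le\varepsilon^2E_\eta(z,w)$ for all $z$ and $w$, whenever $N\ge0$, the inputs and $\eta>0$ satisfy

$$N\big(1+\Gamma^{\rm full}_{N,\eta}\big)\le2D\eta . \tag{4}$$

Faithfulness is a deterministic property of $\phi$ that concerns all input sequences at once. Once it holds, both $g$ and the inputs may depend on the features.

### 3.2 Compression for arbitrary spectral weights

Let $m$ attain the minimum in (3), and write $\tau=\tau_m$. Order the frequencies by decreasing weight, keeping $q$ and $-q$ adjacent. The first $m$, together with at most one more, form a symmetric set $F$. Let $\phi_F$ be the usual DTF features of $F$, so that $\phi_F(z)^\top\phi_F(z')=\sum_{q\in F}\lambda_qe_q(z-z')$.

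Put $u^2=4(1/\kappa+2D)$. Choose an integer $\Omega\ge1$ and a symmetric set $\mathcal A\subseteq\{-\Omega,\dots,\Omega\}^d$ such that

$$\sum_{q\notin\mathcal A}\lambda_q\le\frac{\varepsilon^2}{2u^2}. \tag{5}$$

For a failure probability $\delta_0\in(0,1)$ of the offline construction, let

$$L=\ln\frac{\Omega(1+\kappa D)}{\varepsilon\delta_0}.$$

If the spectral tail decays at least polynomially, then $L$ is logarithmic in $D$, $1/\varepsilon$ and $1/\delta_0$.

Let $\chi$ be the DTF features of $A=\mathcal A\setminus F$. For an $\ell\times|A|$ matrix $G$ with independent standard Gaussian entries, define

$$\phi(z)=\big(\phi_F(z),\ \ell^{-1/2}G\chi(z)\big). \tag{6}$$

**Proposition 2.** *For arbitrary weights and a suitable $\ell$, the map (6) is $(\varepsilon,D)$-faithful with probability at least $1-\delta_0$, and*

$$M\le C_d\,\varepsilon^{-4}L\,\mathfrak m(D),$$

*where $C_d$ depends only on $d$.*

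*Proof.* We bound the Gaussian width of all error directions that can arise under (4), and then apply a matrix deviation inequality. See Appendix B. ∎

### 3.3 Frequency selection for regular weights

Evaluating (6) requires a product with $G$. A regularity condition lets us avoid this cost. Call the weights *$(J,\rho)$-regular* if $\mathcal A$ can be partitioned into $J$ blocks, each block $A'$ satisfying

$$\max_{q\in A'}\lambda_q\le\rho\min_{q\in A'+A'-A'}\lambda_q . \tag{7}$$

Condition (7) passes to subsets. Let $A_1,A_2,\dots$ be the nonempty blocks that remain after removing $F$, and let $S_j=\sum_{q\in A_j}\lambda_q$. From each $A_j$, draw $\ell$ frequencies independently with probabilities $\lambda_q/S_j$. For every draw, append to $\phi_F$ the pair

$$\sqrt{S_j/\ell}\,\big(\cos2\pi q^\top z,\ \sin2\pi q^\top z\big). \tag{8}$$

The result has the form of the feature map in [1] and uses the same grid. Only the selected frequencies and their weights differ.

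**Proposition 3.** *For $(J,\rho)$-regular weights and a suitable $\ell$, this map is $(\varepsilon,D)$-faithful with probability at least $1-\delta_0$, and*

$$M\le C_{d,\rho}\,\varepsilon^{-4}J^2L^3\,\mathfrak m(D).$$

*Proof.* On each block, the Fourier coefficients of $\alpha_{z,w}$ agree with those of a measure of small total variation. A sampling theorem from compressed sensing then applies. See Appendix C. ∎

## 4 Uniform uncertainty bound

Section 4.1 gives the bound and compares it with the full GP. Section 4.2 shows that the number of features cannot be substantially reduced. Section 4.3 evaluates this number for two kernels.

### 4.1 A bound without truncation terms

Fix $\delta\in(0,1]$. For $j\ge1$, put

$$\eta_j=\frac{R^2}{B^2}(1+\varepsilon)^{j-1},\qquad\delta_j=\frac{\delta}{j(j+1)},\qquad U_{N,j}(z)=(1+2\varepsilon)\,W_{N,\eta_j}(z;\delta_j).$$

Call $j$ *admissible at time $N$* if

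$$N\big(1+\Gamma_{N,\eta_j}\big)\le D\eta_j . \tag{9}$$

This test uses only $N$ and $\Phi_N^\top\Phi_N$. Every sufficiently large $j$ passes it.

**Theorem 4.** *Assume the setting of Section 2. Let $\phi$ be $(\varepsilon,D)$-faithful, and put $\delta'=(\varepsilon/2)^4\delta$.*

*(a) With probability at least $1-\delta$, for all $N\ge1$, all admissible $j$ and all $z\in\mathcal Z$,*

$$|g(z)-\mu_{N,\eta_j}(z)|\le U_{N,j}(z). \tag{10}$$

*(b) For every $N\ge1$, every input sequence and every $\eta>0$, there is an admissible $j$ such that, for all $z\in\mathcal Z$,*

$$U_{N,j}(z)\le(1+4\varepsilon)\sqrt{1+\frac{2NB^2}{DR^2}}\;W^{\rm full}_{N,\eta}(z;\delta'). \tag{11}$$

*(c) In particular, for arbitrary weights and any horizon $\bar N$, there is a fixed feature map with*

$$M\le C_d\,\varepsilon^{-9/2}L\;\mathfrak m(\bar NB^2/R^2)$$

*for which (a) holds, and (b) holds with right-hand side $(1+5\varepsilon)W^{\rm full}_{N,\eta}(z;\delta')$ for all $N\le\bar N$. Here $D=2\bar NB^2/(\varepsilon R^2)$.*

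*Proof.* The test (9) implies (4). By (F1) and the Hahn–Banach theorem, $g$ has an approximant in the feature space that does not depend on the data. It replaces $Pg$, and by (F2) its residual costs at most $2\varepsilon B\sigma_{N,\eta_j}(z)$. For (b), we increase $\eta$ until (9) holds and use that $(\sigma^{\rm full}_{N,\eta})^2/\eta$ is nonincreasing in $\eta$. Appendix D gives the details. ∎

The change from $\delta$ to $\delta'$ pays for selecting $\eta$ from the data. It multiplies the benchmark by at most

$$\Big(1+\frac{8\ln(2/\varepsilon)}{\ln(1+N\kappa B^2/R^2)}\Big)^{1/2}, \tag{12}$$

which tends to one uniformly in the inputs and in $\eta$.

To compare (11) with (2), take $D=m^2/\tau_m^2$, so that $\mathfrak m(D)\le2m+1$. The square root in (11) becomes

$$\sqrt{1+2\Big(\frac{B\tau_m\sqrt N}{R\,m}\Big)^2}.$$

With $m$ retained frequencies, the residual norm in (2) is bounded by $B\tau_m\sqrt N$. With $O(\varepsilon^{-4}Lm)$ features, Theorem 4 divides this quantity by $m$ and removes the projection error. It also compares the width with the exact posterior variance, which (2) does not.

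**Remark 5 (What is preserved).** The theorem preserves the width of the confidence bound. It does not reproduce the posterior at the original $\eta$. The choice of $j$ must depend on the inputs: a polynomially large $\eta$ fixed in advance would lose a polynomial factor at a repeatedly sampled point.

### 4.2 Necessary number of features

The following result allows arbitrary features, chosen with knowledge of the inputs, and arbitrary nonlinear post-processing. In particular, it covers Nyström and inducing-point estimators whose dictionary is determined by the inputs.

**Theorem 6.** *Let $\mathcal Z=\mathbb T$, and let the noise be independent $\mathcal N(0,R^2)$. Fix $N,M\ge1$, $\eta>0$, $\delta\in(0,1]$ and $C_0\ge1$. Suppose that for every deterministic input sequence there are a matrix $\Psi\in\mathbb R^{N\times M}$ and an estimator $\hat\mu$, depending on the outputs only through $\Psi^\top y_{1:N}$, such that*

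$$\mathbb P\big(|g(z)-\hat\mu(z)|\le C_0W^{\rm full}_{N,\eta}(z;\delta)\big)>\tfrac12$$

*for every $z$ and every $g$ with $\|g\|_{\mathcal H}\le B$. Then, for arbitrary weights,*

$$M\ge\min\Big\{\frac N2,\ \frac{\mathfrak m(NB^2/R^2)}{3+4C_0\sqrt{L_0}}\Big\},\qquad L_0=\frac{\eta B^2}{R^2}+2\ln\Big(1+\frac{N\kappa}\eta\Big)+2\ln\frac1\delta .$$

*Proof.* We sample repeatedly at $2M$ points that maximize the Gram determinant. Some function is large at one of these points and invisible to $\Psi$. See Appendix E. ∎

Thus, for every kernel of Section 2 whose spectral tail decays at least polynomially, $\mathfrak m(NB^2/R^2)$ is the number of features needed to match the full GP bound, up to logarithmic factors.

### 4.3 Feature counts for Matérn and RBF kernels

The periodized Matérn kernel of smoothness $\nu>0$ has weights satisfying

$$c_1(1+|q|_\infty)^{-2\nu-d}\le\lambda_q\le c_2(1+|q|_\infty)^{-2\nu-d}. \tag{13}$$

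The RBF weights of [1] are $\lambda_q=\lambda_0\exp(-\sum_ia_iq_i^2)$ with $a_i>0$.

**Corollary 7.** *Fix $B$, $R$, $\varepsilon$ and $\delta_0$. The conclusion of Theorem 4(c) is attained by the sine and cosine features (8) with*

*(i) $M=O\big(\bar N^{d/(2\nu+2d)}\ln^5\bar N\big)$ under (13);*

*(ii) $M=O\big((1+\sqrt{\kappa\bar N})L^{2d+3}\big)$ for the RBF weights, where the lengthscales enter only through $\ln\Omega$ in $L$.*

*Under (13), for fixed $\eta$, $\delta$ and $C_0$, every method covered by Theorem 6 needs $M\ge c\,(N/\ln N)^{d/(2\nu+2d)}$.*

*Proof.* See Appendix F. ∎

The table compares the counts under (13), omitting logarithms.

| | Number of features | $d=3,\ \nu=3/2$ |
|---|---|---|
| Required by the bound (2) of [1] | $N^{d/(2\nu)}$ | $N$ |
| Worst-case effective dimension at fixed $\eta$, as in [12] | $N^{d/(2\nu+d)}$ | $N^{1/2}$ |
| Sufficient and necessary (Theorems 4 and 6) | $N^{d/(2\nu+2d)}$ | $N^{1/3}$ |

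For the RBF kernel, truncation needs at least $\kappa/(2\lambda_0)\ge\frac12\prod_i\sqrt{\pi/a_i}$ frequencies to retain half of the spectral mass. Part (ii) replaces this dependence on the volume of the domain by a logarithmic one. If the lengthscales are fixed and $N\to\infty$, truncation already needs only polylogarithmically many features, and we claim no gain in that regime.

## 5 Use in safe learning-based MPC

The safety argument of [16], as applied in [1], needs from the GP model only the event that all confidence intervals contain the model error. Theorem 4(a) provides this event for every causal controller and every rule for choosing an admissible index. With one model for each of the $n_x$ state components, its probability is at least $1-n_x\delta$. The intervals (10) can therefore replace (2) in that scheme. If the feature maps are drawn at random, the failure probability increases by at most $n_x\delta_0$.

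For $N\le\bar N$, admissible indices with $\eta_j\ge\bar N\kappa/\varepsilon$ can be ignored. For these, (A.2) and (D.1) below give $U_{N,j}\ge(1+2\varepsilon)\sqrt{1-\varepsilon}\,B\sqrt\kappa$, so the prior bound $|g|\le B\sqrt\kappa$ is at least as narrow. Only logarithmically many indices remain, and each needs one rank-one Cholesky update per sample. No data are stored. With the features of Corollary 7(i), the memory and the time per update or query are $\bar N^{d/(\nu+d)}$ up to logarithms. This is sublinear in $\bar N$ for every $\nu$ and $d$.

## 6 Conclusions

Compressing the high frequencies and selecting the regularization from the inputs removes both truncation terms from the DTF-GP bound. The full GP width is then attained with about $\min_m(m+\tau_m\sqrt N)$ fixed features, and no linear summary of the outputs can be much smaller.

The optimality statement concerns the closed-form benchmark (1), and not the implicit, output-dependent bounds also given in [4]. Our constants are not optimized, and we report no experiments. The feature maps are drawn once at random, and we do not know an efficient deterministic construction of the same size.

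## Appendix

Appendix A collects elementary facts. Appendices B and C analyze the two constructions. Appendices D and E prove the upper and lower bounds, and Appendix F treats the two kernels. We write $Q_{A'}$ for the part of $Q$ with frequencies in $A'$.

### A. Posterior variances and linear estimates

Put $\widetilde E_\eta(z,w)=\widetilde Q(\alpha_{z,w})+\eta\|w\|^2$. Minimizing the two quadratic functions of $w$ gives

$$\sigma^{\rm full}_{N,\eta}(z)^2=\min_wE_\eta(z,w),\qquad\sigma_{N,\eta}(z)^2=\min_w\widetilde E_\eta(z,w). \tag{A.1}$$

The second minimum is attained at $w=\Phi_NV^{-1}\phi(z)$, and for this $w$ we have $\mu_{N,\eta}(z)=w^\top y_{1:N}$.

By Cauchy–Schwarz, $|\alpha(f)|\le\|f\|_{\mathcal H}\sqrt{Q(\alpha)}$, also for complex $f$. The function $f=k(\cdot,z)/\kappa$ satisfies $|f|\le1=f(z)$ and $\|f\|_{\mathcal H}^2=1/\kappa$. Hence

$$1=\alpha_{z,w}(f)+\sum_iw_if(z_i)\le\sqrt{Q(\alpha_{z,w})/\kappa}+\sqrt N\|w\|\le\sqrt{(1/\kappa+N/\eta)E_\eta(z,w)}. \tag{A.2}$$

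The last expression also bounds $\|w\|_1$, so

$$\|\alpha_{z,w}\|_1^2\le(1+\|w\|_1)^2\le4(1/\kappa+N/\eta)E_\eta(z,w). \tag{A.3}$$

Under (4), this is at most $u^2E_\eta(z,w)$. Define $p_0(\alpha)=\varepsilon\|\alpha\|_1/(\sqrt2u)$. By (5),

$$0\le Q-Q_F-Q_A\le p_0^2,\qquad\text{and under (4),}\quad p_0(\alpha_{z,w})^2\le\tfrac12\varepsilon^2E_\eta(z,w). \tag{A.4}$$

If $A$ is empty, $p=p_0$ proves both propositions. From now on, $A$ is nonempty.

### B. Proof of Proposition 2

For a bounded set $T$ in Euclidean space, let $\omega(T)=\mathbb E\sup_{x\in T}\langle\zeta,x\rangle$, where $\zeta$ is standard Gaussian. We use the matrix deviation inequality [17]. If $T$ is symmetric and lies in the unit ball, and $G$ is a standard Gaussian matrix with $\ell$ rows, then with probability at least $1-\delta_0$,

$$\sup_{x\in T}\big|\|Gx\|-\sqrt\ell\|x\|\big|\le C\big(\omega(T)+\sqrt{\ln(2/\delta_0)}\big). \tag{B.1}$$

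Let $\mathcal T$ consist of all vectors $\pm\alpha_{z,w}(\chi)/\sqrt{E_\eta(z,w)}$, over all $z$ and $w$ and all $N$, inputs and $\eta$ satisfying (4). It lies in the unit ball, because $\|\alpha(\chi)\|^2=Q_A(\alpha)\le Q(\alpha)$. Put $s=\lfloor3\tau\sqrt D\rfloor+1$. We claim that

$$\omega(\mathcal T)^2\le C_d\,sL. \tag{B.2}$$

*Step 1: rounding.* We have $\|\chi(z)-\chi(z')\|\le2\pi d\Omega\sqrt\kappa\,|z-z'|_\infty$. There is therefore a grid of $n$ points, with $\ln(2n)\le C_dL$, such that rounding $z$ to the nearest grid point $z'$ changes $\chi(z)$ by at most $1/(u\sqrt{|A|})$.

Fix $x\in\mathcal T$ and write $z_0=z$. By (A.3),

$$x=\sum_{i=0}^Nb_i\chi(z_i),\qquad\sum_{i=0}^N|b_i|\le u,\qquad\eta\sum_{i=1}^Nb_i^2\le1.$$

Put $\chi_i=\chi(z_i')$ and $x'=\sum_{i=0}^N b_i\chi_i$. Then $\|x-x'\|\le|A|^{-1/2}$ and $\|x'\|\le2$.

Let $Y$ be the Gram matrix of $\chi_1,\dots,\chi_N$ divided by $\eta$, and let $Y'$ be the Gram matrix of the rounding errors divided by $\eta$. Then $Y\preceq2K_N/\eta+2Y'$ and $\operatorname{tr}Y'\le N/(\eta u^2)\le1$. Consequently,

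$$\ln\det(I+Y)\le\ln\det(I+2K_N/\eta)+2\operatorname{tr}Y'\le2(1+\Gamma^{\rm full}_{N,\eta}).$$

*Step 2: a few inputs almost span the others.* For $\mathcal I\subseteq\{1,\dots,N\}$, put

$$r(\mathcal I)=\eta^{-1}\sum_{i=1}^N\operatorname{dist}^2\big(\chi_i,\operatorname{span}\{\chi_j:j\in\mathcal I\}\big).$$

We use a known identity for determinantal sampling; see [18]. Draw $\mathcal I$ with probability $\det Y_{\mathcal I}/\det(I+Y)$, where $Y_{\mathcal I}$ is the principal submatrix. Since $r(\mathcal I)\det Y_{\mathcal I}=\sum_{i\notin\mathcal I}\det Y_{\mathcal I\cup\{i\}}$,

$$\mathbb E\,r(\mathcal I)=\mathbb E|\mathcal I|=\operatorname{tr}Y(I+Y)^{-1}\le\ln\det(I+Y).$$

Thus some $\mathcal I$ has $|\mathcal I|+r(\mathcal I)\le4(1+\Gamma^{\rm full}_{N,\eta})$. The empty set has $r(\emptyset)\le N\tau^2/\eta$. The smaller of these two bounds is at most their geometric mean. By (4), some $\mathcal I$ therefore satisfies

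$$|\mathcal I|+r(\mathcal I)\le\sqrt{8D}\,\tau\le3\tau\sqrt D .$$

Let $\mathcal S=\{z_i':i\in\mathcal I\cup\{0\}\}$, so that $1\le|\mathcal S|\le s$. Let $\Pi_{\mathcal S}$ be the orthogonal projection onto the span of $\chi(\mathcal S)$. The term $i=0$ in the next sum vanishes, so Cauchy–Schwarz gives

$$\sum_{i=0}^N|b_i|\,\|(I-\Pi_{\mathcal S})\chi_i\|\le\sqrt{r(\mathcal I)}\le\sqrt s. \tag{B.3}$$

*Step 3: the width.* For each nonempty set $\mathcal S$ of at most $s$ grid points, normalize the nonzero vectors $(I-\Pi_{\mathcal S})\chi(y)$, where $y$ ranges over the grid. Let $\mathcal C_{\mathcal S}$ be the absolutely convex hull of these unit vectors and $0$, and let

$$\mathcal T_{\mathcal S}=\{x':\|x'\|\le2,\ (I-\Pi_{\mathcal S})x'\in\sqrt s\,\mathcal C_{\mathcal S}\}.$$

By (B.3), every $x\in\mathcal T$ is within $|A|^{-1/2}$ of some $\mathcal T_{\mathcal S}$. Splitting $x'$ along $\Pi_{\mathcal S}$ gives $\omega(\mathcal T_{\mathcal S})\le2\sqrt s+\sqrt{2s\ln(2n)}$.

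There are at most $n^s$ sets $\mathcal S$, and each function $\zeta\mapsto\sup_{x'\in\mathcal T_{\mathcal S}}\langle\zeta,x'\rangle$ is $2$-Lipschitz. Gaussian concentration and the maximal inequality for sub-Gaussian variables yield

$$\omega(\mathcal T)\le1+2\sqrt s+\sqrt{2s\ln(2n)}+2\sqrt{2s\ln n}.$$

This proves (B.2).

*Step 4: faithfulness.* The case $N=0$ shows that $\mathcal T$ contains every $\chi(z)/\sqrt\kappa$, and these vectors span $\mathbb R^{|A|}$. The gauge $\|\cdot\|_{\mathcal T}$ of the convex hull of $\mathcal T$ is therefore a norm. The convex hull has the same width as $\mathcal T$. Apply (B.1) to it with $\ell=\lceil C_d\varepsilon^{-4}sL\rceil$, where the constant is large enough that the right-hand side is at most $\varepsilon^2\sqrt\ell/6$. By homogeneity,

$$\big|\ell^{-1}\|Gx\|^2-\|x\|^2\big|\le\tfrac12\varepsilon^2\|x\|_{\mathcal T}^2\qquad\text{for all }x.$$

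Together with (A.4), this gives (F1) and (F2) for the seminorm defined by

$$p(\alpha)^2=\tfrac12\varepsilon^2\|\alpha(\chi)\|_{\mathcal T}^2+p_0(\alpha)^2.$$

Finally, $M\le m+1+\ell\le C_d\varepsilon^{-4}L\,\mathfrak m(D)$. ∎

### C. Proof of Proposition 3

For a block $A_j$, let $\|\alpha\|_{A_j}$ be the supremum of $|\alpha(f)|$ over complex trigonometric polynomials $f$ with spectrum in $A_j$ and $\|f\|_\infty\le1$. This is a seminorm, and it is at most $\|\alpha\|_1$.

The proof of the next lemma averages over frequencies and then shifts. A related device is used to bound Fourier sparse leverage scores; see [10].

**Lemma C.1.** *For all inputs, $\eta$, $z$ and $w$,*

$$S_j\|\alpha_{z,w}\|_{A_j}^2\le\rho\,(1+\Gamma^{\rm full}_{N,\eta})\,E_\eta(z,w).$$

*Proof.* Let $c$ be the minimum of $\lambda_q$ on $A_j+A_j-A_j$, a set that contains $A_j$. Put $z_0=z$ and $\Delta=\operatorname{diag}(t,\eta,\dots,\eta)$ with $t>0$. Let $K'$ be the Gram matrix of $k$ at $z_0,\dots,z_N$. Let $X$ have the columns $X_q=(e_q(z_i))_{i=0}^N$ for $q\in A_j$. Since $cXX^*\preceq K'$,

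$$\sum_{q\in A_j}cX_q^*(cXX^*+\Delta)^{-1}X_q\le\operatorname{tr}K'(K'+\Delta)^{-1}\le1+\Gamma^{\rm full}_{N,\eta}.$$

The last step uses eigenvalue interlacing between $\Delta^{-1/2}K'\Delta^{-1/2}$ and its principal submatrix $K_N/\eta$, together with $x/(1+x)\le\min\{1,\ln(1+x)\}$.

Hence some $q_0\in A_j$ satisfies

$$X_{q_0}^*(cXX^*+\Delta)^{-1}X_{q_0}\le h,\qquad h=\frac{1+\Gamma^{\rm full}_{N,\eta}}{c|A_j|}.$$

The left-hand side equals $\min_x\{\|x\|^2/c+\|X_{q_0}-Xx\|^2_{\Delta^{-1}}\}$. Take a minimizer $x$ and put $\psi=\sum_{q\in A_j}x_qe_{q-q_0}$. Its spectrum lies in $A_j-A_j$, and

$$\frac{\|\psi\|_{L^2}^2}{c}+\sum_{i=0}^N\frac{|1-\psi(z_i)|^2}{\Delta_{ii}}\le h .$$

Now let $f$ have spectrum in $A_j$ and $\|f\|_\infty\le1$. The spectrum of $f\psi$ lies in $A_j+A_j-A_j$, so $\|f\psi\|_{\mathcal H}^2\le\|\psi\|_{L^2}^2/c$. Writing $f=f\psi+f(1-\psi)$ and applying Cauchy–Schwarz gives

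$$|\alpha_{z,w}(f)|^2\le h\,\big(Q(\alpha_{z,w})+t+\eta\|w\|^2\big).$$

Let $t\to0$ and use $S_j\le\rho c|A_j|$. ∎

Since $S_j\le\tau^2\le\kappa$, inequality (A.3) also gives $S_j\|\alpha_{z,w}\|_{A_j}^2\le(4+4\tau^2N/\eta)E_\eta(z,w)$. Combine the two estimates using $\min\{a,4+b\}\le4+\sqrt{ab}$. Under (4), we obtain

$$\sum_jS_j\|\alpha_{z,w}\|_{A_j}^2\le s\,E_\eta(z,w),\qquad s=J\big(4+\tau\sqrt{8\rho D}\big). \tag{C.1}$$

We use the following case of [19, Theorem 1.1]. There are absolute constants $c',C',C''>0$ with this property. Let $X_1,\dots,X_\ell$ be independent copies of a random vector $X\in\mathbb C^n$ whose coordinates have modulus at most one. Let $T\subseteq\{b:\|b\|_1\le\sqrt{s'}\}$, $\gamma\in(0,c')$ and $\ell\ge C'\gamma^{-2}s'\ln(en)\ln^2(s'/\gamma)$. Then, with probability at least $1-2e^{-\gamma^2\ell/s'}$,

$$\sup_{b\in T}\Big|\frac1\ell\sum_{i=1}^\ell|\langle b,X_i\rangle|^2-\mathbb E|\langle b,X\rangle|^2\Big|\le C''\gamma\Big(1+\sup_{b\in T}\mathbb E|\langle b,X\rangle|^2\Big). \tag{C.2}$$

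Let $\mathcal G$ be the uniform grid with $\lceil2\pi d\Omega\rceil$ points per axis. Bernstein's inequality gives $\|f\|_\infty\le2\max_{\mathcal G}|f|$ whenever $f$ has spectrum in $A_j$. By Hahn–Banach, for every $\alpha$ there is $b\in\mathbb C^{\mathcal G}$ with

$$\|b\|_1\le2\|\alpha\|_{A_j},\qquad\alpha(e_q)=\sum_{x\in\mathcal G}b_xe_q(x)\quad(q\in A_j).$$

Apply (C.2) to $X=(\overline{e_q(x)})_{x\in\mathcal G}$, with $q$ drawn from $A_j$ as in Section 3.3. Take $s'=4s$, take $\gamma$ to be a small multiple of $\varepsilon^2$, and let

$$T=\{b:\mathbb E|\langle b,X\rangle|^2+\|b\|_1^2/(4s)\le1\}.$$

Because $J\le(2\Omega+1)^d$, all logarithms involved are at most $C_{d,\rho}L$. Thus $\ell=\lceil C_{d,\rho}\varepsilon^{-4}sL^3\rceil$ makes the failure probability at most $\delta_0/J$ for each block.

Let $\widetilde Q_{A_j}$ be the contribution to $\widetilde Q$ of the features drawn from $A_j$. By homogeneity and a union bound, with probability at least $1-\delta_0$,

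$$|\widetilde Q_{A_j}(\alpha)-Q_{A_j}(\alpha)|\le\frac{\varepsilon^2}4\Big(Q_{A_j}(\alpha)+\frac{S_j\|\alpha\|_{A_j}^2}{s}\Big)\qquad\text{for all }j\text{ and }\alpha.$$

Define the seminorm $p$ by

$$p(\alpha)^2=\frac{\varepsilon^2}4Q(\alpha)+\frac{\varepsilon^2}{4s}\sum_jS_j\|\alpha\|_{A_j}^2+p_0(\alpha)^2 .$$

Summing over the blocks and using (A.4) gives (F1). Inequalities (C.1) and (A.4) give (F2). Finally, $M\le m+1+2J\ell$, which is the stated bound. ∎

### D. Proof of Theorem 4

*Step 1: the admissibility test.* Fix $\eta$ and an input sequence. Under (4), faithfulness gives $|\widetilde E_\eta-E_\eta|\le\varepsilon^2E_\eta$. By (A.1),

$$(1-\varepsilon^2)\,\sigma^{\rm full}_{N,\eta}(z)^2\le\sigma_{N,\eta}(z)^2\le(1+\varepsilon^2)\,\sigma^{\rm full}_{N,\eta}(z)^2. \tag{D.1}$$

Both models satisfy the chain rule

$$\Gamma_{N,\eta}=\sum_{i=1}^N\ln\big(1+\sigma_{i-1,\eta}(z_i)^2/\eta\big).$$

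In particular, conditions (4) and (9) pass to initial segments of the sequence. Since $\ln(1+cx)\le c\ln(1+x)$ for $c\ge1$, condition (4) implies

$$\Gamma_{N,\eta}\le(1+\varepsilon^2)\Gamma^{\rm full}_{N,\eta}. \tag{D.2}$$

Now suppose that $N(1+\Gamma_{N,\eta})\le D\eta$. We show by induction that (4) holds at every time $i\le N$. It is trivial for $i=0$. If it holds at times $0,\dots,i-1$, then (D.1) and the chain rule give $\Gamma^{\rm full}_{i,\eta}\le2\Gamma_{i,\eta}$. Hence $i(1+\Gamma^{\rm full}_{i,\eta})\le2D\eta$, as required. So (9) implies (4) with $\eta=\eta_j$.

In the other direction, (D.2) shows that

$$N(1+\Gamma^{\rm full}_{N,\eta_j})\le D\eta_j/2\quad\Longrightarrow\quad j\text{ is admissible at time }N. \tag{D.3}$$

*Step 2: a fixed approximant.* By (F1),

$$|\alpha(g)|\le B\sqrt{Q(\alpha)}\le B\|\alpha(\phi)\|+Bp(\alpha).$$

Consider all pairs $(x,\alpha)$ with $x\in\mathbb R^M$, equipped with the seminorm $B\|x\|+Bp(\alpha)$. On the subspace of pairs $(\alpha(\phi),\alpha)$, the functional $\alpha(g)$ is dominated by this seminorm. Extend it by Hahn–Banach, and write the restriction of the extension to the pairs $(x,0)$ as $\theta^\top x$. Evaluating the extension at $(0,\alpha)$ then shows that

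$$\|\theta\|\le B,\qquad|\alpha(g-\theta^\top\phi)|\le Bp(\alpha)\quad\text{for all }\alpha. \tag{D.4}$$

The vector $\theta$ does not depend on the data.

*Step 3: the noise.* This is the mixture argument of [4], included for completeness. Fix $j$ and let $\eta=\eta_j$. Put $y_i'=\theta^\top\phi(z_i)+\xi_i$ and $\hat\theta=V^{-1}\Phi_N^\top y'_{1:N}$. For $x\in\mathbb R^M$, let $h_i=\phi(z_i)^\top(x-\theta)$. The process

$$\exp\Big(\frac1{R^2}\sum_{i\le N}\big(h_i\xi_i-\tfrac12h_i^2\big)\Big)=\exp\frac{\|\xi_{1:N}\|^2-\|y'_{1:N}-\Phi_Nx\|^2}{2R^2}$$

is a nonnegative supermartingale starting at one. Completing the square shows that its average over $x\sim\mathcal N(0,R^2\eta^{-1}I)$ is

$$\exp\Big(\frac{\|\theta-\hat\theta\|_V^2-\eta\|\theta\|^2}{2R^2}-\frac{\Gamma_{N,\eta}}2\Big).$$

By Ville's inequality and Cauchy–Schwarz, with probability at least $1-\delta_j$,

$$|\phi(z)^\top(\theta-\hat\theta)|\le W_{N,\eta_j}(z;\delta_j)\qquad\text{for all }N\text{ and }z. \tag{D.5}$$

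Since $\sum_j\delta_j=\delta$, this holds for all $j$ with probability at least $1-\delta$.

*Step 4: proof of (a).* Let $j$ be admissible, and let $w=\Phi_NV^{-1}\phi(z)$. Then

$$g(z)-\mu_{N,\eta_j}(z)=\phi(z)^\top(\theta-\hat\theta)+\alpha_{z,w}(g-\theta^\top\phi).$$

By Step 1, (D.4) and (F2), the second term has modulus at most

$$\varepsilon B\sqrt{E_{\eta_j}(z,w)}\le\frac{\varepsilon B\,\sigma_{N,\eta_j}(z)}{\sqrt{1-\varepsilon^2}}\le2\varepsilon W_{N,\eta_j}(z;\delta_j).$$

Adding (D.5) proves (10).

*Step 5: proof of (b).* Given $\eta$, abbreviate

$$t=\frac{\eta B^2}{R^2},\qquad\Gamma=\Gamma^{\rm full}_{N,\eta},\qquad H=t+\Gamma+2\ln\frac1{\delta'},\qquad\vartheta=\frac{2NB^2}{DR^2}.$$

Then $W^{\rm full}_{N,\eta}(z;\delta')^2=R^2H\,\sigma^{\rm full}_{N,\eta}(z)^2/\eta$, and $H\ge1+\Gamma$. Let $t_j=(1+\varepsilon)^{j-1}$, and choose the least $j$ with $t_j\ge\max\{t,\vartheta(1+\Gamma)\}$. By minimality,

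$$t_j\le1+(1+\varepsilon)\big(t+\vartheta(1+\Gamma)\big).$$

We have $\eta_j\ge\eta$, so $\Gamma^{\rm full}_{N,\eta_j}\le\Gamma$. We also have $\eta_j\ge2N(1+\Gamma)/D$. By (D.3), $j$ is admissible.

Next, $t_j\ge1+(j-1)\varepsilon\ge(j+1)\varepsilon$. Applying $\ln x\le x-1$ at $x=\varepsilon t_j/4$ gives

$$2\ln\big(j(j+1)\big)\le4\ln(t_j/\varepsilon)\le\varepsilon t_j-4+8\ln(2/\varepsilon).$$

Together with (D.2), this yields

$$t_j+\Gamma_{N,\eta_j}+2\ln\frac1{\delta_j}\le(1+\varepsilon)t_j-4+(1+\varepsilon^2)\Gamma+2\ln\frac1{\delta'}\le(1+\varepsilon)^2(1+\vartheta)H .$$

By (A.1), $\sigma^{\rm full}_{N,\eta}(z)^2/\eta$ is nonincreasing in $\eta$. With (D.1), it follows that

$$\sigma_{N,\eta_j}(z)^2/\eta_j\le(1+\varepsilon^2)\,\sigma^{\rm full}_{N,\eta}(z)^2/\eta .$$

Multiply the last two estimates and take square roots. Since $(1+2\varepsilon)(1+\varepsilon)\sqrt{1+\varepsilon^2}\le1+4\varepsilon$ for $\varepsilon\le1/4$, we obtain (11).

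*Step 6: proof of (c) and (12).* For the stated $D$ and $N\le\bar N$, we have $\vartheta\le\varepsilon$, and $(1+4\varepsilon)\sqrt{1+\varepsilon}\le1+5\varepsilon$. The feature count follows from Proposition 2 and the inequality $\mathfrak m(cD)\le\sqrt c\,\mathfrak m(D)$ for $c\ge1$.

For (12), put $x=N\kappa B^2/R^2$. Then $\Gamma\ge\ln(1+\operatorname{tr}K_N/\eta)=\ln(1+x/t)$, so $t+\Gamma\ge\ln(1+x)$. Replacing $\delta$ by $\delta'$ adds $8\ln(2/\varepsilon)$ to $t+\Gamma+2\ln(1/\delta)$. ∎

### E. Proof of Theorem 6

Assume $n=2M\le N$, since otherwise there is nothing to prove. The operator $\int_{\mathbb T}k(\cdot,x)\otimes k(\cdot,x)\,dx$ on $\mathcal H$ has eigenvalues $\lambda_q$. Therefore every subspace $\mathcal U\subset\mathcal H$ of dimension at most $n$ satisfies

$$\max_x\operatorname{dist}^2(k(\cdot,x),\mathcal U)\ge\int_{\mathbb T}\operatorname{dist}^2(k(\cdot,x),\mathcal U)\,dx\ge\tau_n^2. \tag{E.1}$$

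Choose $x_1,\dots,x_n$ to maximize the determinant of their Gram matrix $K$. The maximum is positive because all weights are positive. For each $i$, this determinant is the Gram determinant of the other points times the squared distance of $k(\cdot,x_i)$ from the span of their kernel sections. That squared distance equals $1/(K^{-1})_{ii}$. By maximality and (E.1), it is at least $\tau_n^2$.

Thus $\operatorname{tr}K^{-1}\le n/\tau_n^2$. By Cauchy–Schwarz, the $M$ smallest eigenvalues of $K$ have sum at least

$$M^2/\operatorname{tr}K^{-1}\ge M\tau_n^2/2.$$

Let the inputs cycle through $x_1,\dots,x_n$, and take the corresponding $\Psi$ and $\hat\mu$. Let $\mathcal U$ be spanned by the representers of the $M$ functionals $g\mapsto(\Psi^\top g_{1:N})_l$. By the Eckart–Young theorem, $\sum_i\operatorname{dist}^2(k(\cdot,x_i),\mathcal U)$ is at least the sum of the $n-M=M$ smallest eigenvalues of $K$. Hence one of these distances is at least $\tau_n/2$. For that index $i$, there is $g\perp\mathcal U$ with $\|g\|_{\mathcal H}=B$ and $g(x_i)\ge B\tau_n/2$.

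The statistic $\Psi^\top y_{1:N}$ has the same law under $g$ and $-g$. Two events of probability greater than $1/2$ must intersect, so

$$C_0W^{\rm full}_{N,\eta}(x_i;\delta)\ge B\tau_n/2 .$$

On the other hand, $x_i$ is sampled at least $\lfloor N/n\rfloor\ge N/(4M)$ times. Averaging these samples in (A.1) gives $\sigma^{\rm full}_{N,\eta}(x_i)^2/\eta\le4M/N$. The matrix $K_N$ has rank at most $2M$, so $\Gamma^{\rm full}_{N,\eta}\le2M\ln(1+N\kappa/\eta)$. Consequently,

$$W^{\rm full}_{N,\eta}(x_i;\delta)\le2RM\sqrt{L_0/N}.$$

It follows that $\tau_{2M}\sqrt N\,B/R\le4C_0M\sqrt{L_0}$. Taking $m=2M$ in (3) gives $\mathfrak m(NB^2/R^2)\le M(3+4C_0\sqrt{L_0})$. ∎

### F. Proof of Corollary 7

*Matérn weights.* Under (13), $\tau_m^2\asymp m^{-2\nu/d}$ for $m\ge1$. Hence $\mathfrak m(D)\asymp D^{d/(2\nu+2d)}$ for $D\ge1$. Condition (5) holds for a cube $\mathcal A$ with $\Omega=O(\bar N^{1/(2\nu)})$, so $L=O(\ln\bar N)$.

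Partition the cube into $\{0\}$ and its intersections with the shells $2^{l-1}\le|q|_\infty<2^l$. These blocks satisfy (7) with $\rho=6^{2\nu+d}c_2/c_1$, and there are $J=O(L)$ of them. Proposition 3 gives the upper bound, and Theorem 6 gives the lower bound.

*RBF weights.* By Poisson summation, $\sum_{q\in\mathbb Z}e^{-a(q-x)^2}$ is largest at $x=0$, where it is at least $\sqrt{\pi/a}$. The distribution on $\mathbb Z$ proportional to $e^{-aq^2}$ therefore satisfies $\mathbb Ee^{xq}\le e^{x^2/(4a)}$. By the Chernoff bound, the mass outside

$$\mathcal A=\{q:|q_i|\le r/\sqrt{a_i}\text{ for all }i\}$$

is at most $2d\kappa e^{-r^2}$. Thus (5) holds with $r^2=\ln(4d\kappa u^2/\varepsilon^2)$, and $1\le r^2\le C_dL$.

Cut the $i$th side of $\mathcal A$ into intervals of $\lceil1/(r\sqrt{a_i})\rceil$ consecutive integers, the last possibly shorter. This gives $J\le(2r^2+2)^d$ boxes. If $q$ lies in a box $A'$ and $q'\in A'+A'-A'$, then $\sqrt{a_i}\,|q_i'-q_i|\le2/r$, and so $a_iq_i'^2\le a_iq_i^2+8$. Hence (7) holds with $\rho=e^{8d}$. Proposition 3 and (3) complete the proof. ∎
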